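# Inflating a Density without Knowing its Mode: Exact Local Identities for Normalizing Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Petris and Tardella estimate a normalizing constant $c$ by inflating the target around its mode, which adds a known mass. We ask whether a known mass can be added with no knowledge of the mode or of the scale, by a perturbation whose value at a point depends only on $m$ derivatives of the log density at that point. We answer the question for perturbations valid for every smooth target on $\mathbb R^n$ whose negative log density has Hessian bounded above and bounded away from zero. Three derivatives suffice. An explicit affine invariant perturbation gives an exactly unbiased estimator of $1/c$ from posterior draws, and its relative variance can be made arbitrarily small on all Gaussians at once. Two derivatives do not suffice: on some Gaussian with precision between $I$ and $\kappa I$, $\kappa\ge2$, the relative second moment is at least $(\kappa/(81\log\kappa))^{n/2}$. The same bound holds for nonnegative perturbations of any order. Finally we consider posteriors $e^{-NK}$, with $K$ uniformly convex and with bounded derivatives of orders $2$ to $m+1$. For every $m\ge3$ the minimax relative variance of such perturbations is of exact order $n^{m-1}/N^{m-2}$, whenever this quantity is small.

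**Key Words:** Normalizing constant; Inflated Density Ratio; Generalized Harmonic Mean; Laplace approximation; Topological degree; Minimax variance.

## 1 Introduction

Bayesian model comparison rests on the integral

$$c=\int_{\mathbb R^n} g(\theta)\,d\theta \tag{1}$$

of an unnormalized posterior density $g$. Draws from $\tilde g=g/c$ are often at hand. The harmonic mean estimator of Newton and Raftery (1994), in the general form of Gelfand and Dey (1994), turns them into an unbiased estimator of $1/c$. It needs a function $h$ with integral one, and it is accurate when $h$ is nearly proportional to $g$.

Most implementations fit $h$ to the target as a whole. DiCiccio et al. (1997) use a truncated normal, and McEwen et al. (2021) learn $h$ from the draws. Metodiev et al. (2025) use a uniform density on an ellipsoid, and prove that its relative variance is of order $\sqrt n$ for a Gaussian with known mean and covariance.

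Petris and Tardella (2007) build $h$ out of $g$ itself. They perturb $g$ so that its mass grows by a known amount, and take $h$ proportional to the difference. Their estimator was developed further by Wang et al. (2020). It requires a centre, a standardization and an inflation parameter. However, as Petris and Tardella observe, when the parameter tends to zero $h(\theta)$ becomes a derivative of $g$ at $\theta$.

This suggests a question. Can a known mass be added using *only* derivatives at the current point, and how nearly proportional to $g$ can the added part be? Section 2 defines such *local inflations* for smooth, strongly log-concave targets with bounded Hessian. Section 3 gives an affine invariant one of order three, which amounts to an exact version of the Laplace approximation. Section 4 shows that a small variance on all Gaussians requires both third derivatives and negative values of $h$. It then determines, for regular posteriors, the optimal variance at every order, jointly in the dimension and the sample size. Section 5 relates the results to earlier work.

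## 2 Generalized harmonic mean estimators and local inflations

**Generalized Harmonic Mean (GHM)**

Write $g=e^{-U}$ and call $U$ the potential. Let $h$ be a possibly signed function with $\int h=1$, and let $\theta_1,\dots,\theta_T$ be i.i.d. from $\tilde g$. Then

$$\frac1{\hat c}=\frac1T\sum_{t=1}^T\frac{h(\theta_t)}{g(\theta_t)}$$

is unbiased for $1/c$, with relative variance $A^2/T$, where

$$A^2=\int\frac{(h-\tilde g)^2}{\tilde g}=\int\frac{h^2}{\tilde g}-1. \tag{2}$$

**Inflated Density Ratio (IDR)**

Suppose that the mode is at the origin and that $g(0)=1$. The inflated density $g_{P_k}$ of Petris and Tardella equals one on the centred ball of volume $k$. Outside the ball it is $g$ pushed radially outwards in a volume preserving way. Its mass is $c+k$, so $h_k=(g_{P_k}-g)/k$ has integral one. As $k\to0$, $h_k$ converges off the origin to

$$h_0(\theta)=\frac{\theta\cdot\nabla U(\theta)\;e^{-U(\theta)}}{|\mathbb S^{n-1}|\,|\theta|^n}. \tag{3}$$

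For the standard normal $h_0/g$ is proportional to $|\theta|^{2-n}$, so $A^2=\infty$ when $n\ge4$.

**Local inflations**

Let $\mathcal C$ be the class of $C^\infty$ potentials such that $aI\preceq\nabla^2U\preceq bI$ for some $0<a\le b<\infty$, which may depend on $U$. A *local inflation of order $m$* is a rule $U\mapsto h[U]$ with two properties:

**LI1** $\;h[U](\theta)=F(\theta,U(\theta),\nabla U(\theta),\dots,\nabla^mU(\theta))$ for a fixed continuous function $F$, whose Hessian argument ranges over the positive definite matrices.

**LI2** $\;h[U]$ is integrable and $\int h[U]=1$ for every $U\in\mathcal C$.

The perturbation $g+k\,h[U]$ then has mass $c+k$. We call the list of derivatives in LI1 the *$m$-jet* of $U$ at $\theta$.

To cover (3) we also consider *centred* local inflations. For these $F$ need only be defined for $\theta\ne0$, and $\mathcal C$ is replaced by a class $\mathcal C_0$. This consists of the $C^1$ potentials with $U(0)=0$ and $\nabla U(0)=0$ that are smooth off the origin and satisfy Hessian bounds there. Integration along rays shows that (3) is a centred local inflation of order one.

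We write $\nabla^jU[v]$ for the contraction of the $j$-th derivative with a vector $v$. The operator norm of a tensor, that is its largest value on unit vectors, is $\|\cdot\|$. The Euclidean or Frobenius norm is $|\cdot|$. The standard normal density on $\mathbb R^n$ is $\phi$. We fix a smooth nonincreasing function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

## 3 Exact local identities and a new implementation of GHM

One source of local inflations is the degree formula (Bott and Tu, 1982). If $s:\mathbb R^n\to\mathbb R^n$ is smooth and proper, and $q$ is a smooth compactly supported probability density, then

$$\int q(s(\theta))\det\nabla s(\theta)\,d\theta=\deg s. \tag{4}$$

The degree is invariant under proper homotopies, and it is one for an orientation preserving diffeomorphism. For $U\in\mathcal C$ the map $\nabla U$ is such a diffeomorphism. The proper homotopy $(\nabla^2U)^{-t/2}\nabla U$, $0\le t\le1$, then shows that $(\nabla^2U)^{-1/2}\nabla U$ has degree one. This map standardizes every Gaussian, but the square root ties it to a Euclidean structure. The following construction avoids that choice.

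At a point $\theta$ put

$$H=\nabla^2U,\qquad v=H^{-1}\nabla U,\qquad\lambda^2=v\cdot\nabla U.$$

Let $\zeta\sim N(0,H^{-1})$, and define real functions $Q_j(\theta)$ by

$$(\det H)^{-1/2}\,E_\zeta\det\Big(H-\tfrac12\nabla^3U[v]+\tfrac i2\sqrt\tau\,\nabla^3U[\zeta]\Big)=\sum_{0\le j\le n/2}\tau^jQ_j. \tag{5}$$

Odd powers of $i\sqrt\tau$ vanish by symmetry. A *profile* is a continuous compactly supported function $f$ on $[0,\infty)$ with $\int_{\mathbb R^n}f(|z|^2/2)\,dz=1$. Set $f_0=f$, $f_{j+1}(x)=\int_x^\infty f_j$, and

$$h_f[U]=\sum_j f_j(\lambda^2/2)\,Q_j. \tag{6}$$

We also write

$$c_L(\theta)=(2\pi)^{n/2}(\det H)^{-1/2}g(\theta)\,e^{\lambda^2/2}.$$

This is the value of (1) obtained when $U$ is replaced by its quadratic expansion at $\theta$.

**Theorem 1.** *Suppose that $U$ is smooth, $c<\infty$, $H$ is everywhere positive definite, and $\lambda(\theta)\to\infty$ as $|\theta|\to\infty$.*

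*(a) For every profile $f$ we have $\int h_f[U]=1$, and $h_f[U]/g$ is bounded. In particular $h_f$ is a local inflation of order three.*

*(b) If $U'(\theta)=U(L\theta+b)+\mathrm{const}$ with $L$ invertible, then $h_f[U'](\theta)=|\det L|\,h_f[U](L\theta+b)$.*

*(c) If moreover $\int e^{-\lambda^2/2}|Q_j|<\infty$ for every $j$, then*

$$\frac1c=E_{\tilde g}\left[\frac1{c_L(\theta)}\,E_\zeta\det\Big(I-\tfrac12H^{-1}\nabla^3U[v-i\zeta]\Big)\right]. \tag{7}$$

Proof - We first replace $(\nabla U,H)$ by an arbitrary smooth vector field $p$ and a smooth positive definite matrix field $M$. For $\tau>0$ put

$$\Phi(\theta,\xi)=p(\theta)+\tfrac{i\tau}2M(\theta)\xi,\qquad k_\tau(\theta)=(2\pi)^{-n}\int_{\mathbb R^n}e^{i\xi\cdot\Phi}\det(\partial_\theta\Phi)\,d\xi.$$

The determinant is a polynomial in $\xi$. Completing the square replaces $\xi$ in it by $iM^{-1}p/\tau+\zeta/\sqrt\tau$, with $\zeta\sim N(0,M^{-1})$. Hence

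$$k_\tau=(2\pi\tau)^{-n/2}e^{-\lambda^2/(2\tau)}\sum_j\tau^jQ_j,\qquad\lambda^2=p\cdot M^{-1}p,$$

where the $Q_j$ do not depend on $\tau$. They agree with (5) wherever $(p,M)=(\nabla U,H)$ on a neighbourhood.

Suppose that $(p,M)=(\theta,I)$ outside a ball. Join this pair to $(\theta,I)$ by linear interpolation, with parameter $t$. By Piola's identity, which says that the cofactor matrix of a Jacobian is divergence free,

$$\partial_t\big(e^{i\xi\cdot\Phi}\det\partial_\theta\Phi\big)=\operatorname{div}_\theta\big(e^{i\xi\cdot\Phi}\operatorname{adj}(\partial_\theta\Phi)\,\partial_t\Phi\big).$$

The field on the right has compact support in $\theta$ and Gaussian decay in $\xi$. Thus $\int k_\tau$ does not depend on $t$. For the pair $(\theta,I)$ it equals one. It follows that

$$\int\sum_jf_j(\lambda^2/2)\,Q_j\,d\theta=\int f(|z|^2/2)\,dz \tag{8}$$

for $f(x)=e^{-x/\tau}$, since then $f_j=\tau^jf$.

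Outside a ball we have $\lambda=|\theta|$, $Q_0=1$ and $Q_j=0$ for $j\ge1$. Both sides of (8) are therefore continuous in the norm $\sup_xe^x|f(x)|$. By the Weierstrass theorem, combinations of $e^{-x},e^{-2x},\dots$ approximate every continuous compactly supported $f$ in this norm. So (8) holds for all such $f$.

Now take $U$ as in the statement, and translate its minimum to the origin. Let $f$ vanish beyond $\rho^2/2$, and choose $r$ so that $\lambda>\rho$ for $|\theta|\ge r$. Let $p$ be a smooth convex combination of $\nabla U$ and $\theta$, equal to $\nabla U$ for $|\theta|\le r+1$ and to $\theta$ far away. Then $\theta\cdot p>0$ for $\theta\ne0$.

The condition $p\cdot M^{-1}p>\rho^2$ is convex in $M^{-1}$. It is satisfied by $H^{-1}$ on $r\le|\theta|\le r+1$, by $I$ far away, and by a large multiple of $I$ in between. A partition of unity thus gives a field $M$ that equals $H$ near $\{|\theta|\le r\}$, equals $I$ far away, and keeps $\lambda>\rho$ for $|\theta|\ge r$. This modification does not change the integrand in (8), so $\int h_f[U]=1$. Since $h_f[U]$ is continuous with compact support, (a) follows.

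Under the change of variables in (b), $\lambda$ is invariant, while $H$ and the matrix in (5) transform by $X\mapsto L^\top XL$. This proves (b).

For (c), apply (8) to $f(x)=(2\pi)^{-n/2}e^{-x}\chi(x/l)$ and let $l\to\infty$ by dominated convergence. $\diamond$

**Example.** For a Gaussian target the quantity averaged in (7) is identically $1/c$. With a profile $f$, every Gaussian has

$$A^2=\int f(|z|^2/2)^2\,\phi(z)^{-1}\,dz-1.$$

This is as small as we please when $f(|z|^2/2)$ is a normalized truncation of $\phi$ at a large radius.

**Example.** Let $U(\theta)=\alpha(e^\theta-\theta)$, as for a Poisson log-mean under a flat prior. The function $h$ in (7) is $\phi(s)s'$, with $s=2\sqrt\alpha\sinh(\theta/2)$. For $\alpha>1$ the substitution $y=e^{-\theta}$ gives

$$1+A^2=S_\alpha^2\Big(1+\frac1{4(\alpha-1)}\Big),\qquad S_\alpha=\frac{\Gamma(\alpha)e^\alpha}{\sqrt{2\pi}\,\alpha^{\alpha-1/2}}.$$

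Hence $A^2\sim5/(12\alpha)$. For (3) one finds $1+A^2=\frac\pi2S_\alpha^2$, so that $A^2\to\pi/2-1$. When $\alpha\le1$ the variance in (7) is infinite, whereas any profile keeps it finite.

**Remark 1.** All hypotheses of Theorem 1 hold when $U\in\mathcal C$ has bounded third derivative. This includes logistic regression, and negative binomial regression with known dispersion, under Gaussian priors. In (6) one may also replace $E_\zeta$ by the real part at one simulated $\zeta$ without introducing bias. Only two directional derivatives of the Hessian are then needed.

## 4 Investigation of the class of local inflations

### 4.1 Inflations of order two and nonnegative inflations

The 2-jet of a Gaussian at any one point determines $c$. One might therefore expect order two to be enough for Gaussians. The constraint LI2 prevents this.

Let $\mathcal G_\kappa$ be the set of quadratic potentials with $I\preceq\nabla^2U\preceq\kappa I$ and arbitrary linear and constant terms. We shall glue such potentials together, so we first extend LI2.

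**Lemma 1.** *Let $h$ be a local inflation of order at most two. Let $U$ be $C^1$, and equal to an element of $\mathcal G_\kappa$ on each of finitely many polyhedral cells covering $\mathbb R^n$. If $h[U]$ is integrable, then $\int h[U]=1$. The same holds for a centred local inflation when $U(0)=0$ and $\nabla U(0)=0$.*

Proof - We smooth $U$ as in Meyers and Serrin (1964). Let $(\rho_l)$ be a locally finite smooth partition of unity with compact supports, on $\mathbb R^n$ or, in the centred case, on $\mathbb R^n\setminus\{0\}$. Let $U_l$ be the mollification of $U$ at scale $\delta_l$, and put $U'=\sum_l\rho_lU_l$.

Each $\nabla^2U_l$ lies between $I$ and $\kappa I$. The difference $\nabla^2U'-\sum_l\rho_l\nabla^2U_l$ involves only $U_l-U$ and its gradient, which tend to zero locally uniformly. Thus, on the support of a given $\rho_j$, as the finitely many relevant $\delta_l$ tend to zero, the 2-jet of $U'$ eventually stays in a compact subset of the domain of $F$. It also converges almost everywhere to the 2-jet of $U$.

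Given $\varepsilon>0$, dominated convergence lets us choose the $\delta_l$ so that $\frac12I\preceq\nabla^2U'\preceq2\kappa I$ and

$$\int_{\operatorname{supp}\rho_j}|h[U']-h[U]|\le\varepsilon2^{-j}\quad\text{for all }j\ge1.$$

In the centred case we also require $|U'-U|+|\nabla U'-\nabla U|\le|\theta|^2$. Each $\delta_l$ is subject to finitely many conditions. Then LI2 applies to $U'$, and $|\int h[U]-1|\le\varepsilon$. $\diamond$

**Theorem 2.** *Let $\kappa\ge2$.*

*(a) Every local inflation of order at most two satisfies*

$$\sup_{\mathcal G_\kappa}\,(1+A^2)\ge\Big(\frac{\kappa}{81\log\kappa}\Big)^{n/2}.$$

*For the local inflation $\phi(\nabla U)\det\nabla^2U$ the supremum is at most $\kappa^{n/2}$.*

*(b) Every centred local inflation of order at most two satisfies*

$$\sup_{\mathcal G_\kappa\cap\,\mathcal C_0}(1+A^2)\ge\Big(\frac{(\kappa-1)^{1/4}}{16}\Big)^{\lfloor n/2\rfloor}.$$

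*(c) A local inflation of any order with $h[U]\ge0$ for all $U\in\mathcal C$ is in fact of order at most two. It therefore obeys the lower bound in (a).*

Proof - Let $S$ denote the supremum in (a) or (b), which we may assume finite. Suppose that $U$ is as in Lemma 1 and equals the quadratic $U_D$ on the region $D$, where the regions partition $\mathbb R^n$. Let $p_D$ be the probability of $D$ under the Gaussian with potential $U_D$. By LI1, (2) and the Cauchy–Schwarz inequality,

$$\int_D|h[U]|=\int_D|h[U_D]|\le\sqrt{S\,p_D}.$$

So $h[U]$ is integrable, and Lemma 1 gives

$$S\ge\Big(\sum_D\sqrt{p_D}\Big)^{-2}. \tag{9}$$

(a) Put $P=\sqrt{\log\kappa}$. Let $u$ be an even $C^1$ function on $\mathbb R$ with $u''=\kappa$ where $|u'|<P$ and $u''=1$ where $|u'|>P$. Under a Gaussian of precision $a$, the derivative of the potential has law $N(0,a)$. The middle piece of $u$ therefore has probability at most $2P/\sqrt{2\pi\kappa}$ under its own Gaussian, and each outer piece at most $\frac12e^{-P^2/2}$. All three are at most $(\log\kappa/\kappa)^{1/2}$. Apply (9) to the $3^n$ cells of $U=\sum_lu(\theta_l)$.

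The rule $\phi(\nabla U)\det\nabla^2U$ satisfies LI2 by a change of variables. For a Gaussian with precision eigenvalues $a_l\in[1,\kappa]$ it has

$$1+A^2=\prod_l\frac{a_l}{\sqrt{2a_l-1}}\le\kappa^{n/2}.$$

(b) Put $\varepsilon=(\kappa-1)^{-1/2}$ and $t=1-\varepsilon$. On $\mathbb R^2$ let

$$2w(x,y)=\begin{cases}x^2&|y|\le t|x|,\\ y^2&|x|\le t|y|,\\ (x^2+y^2-2t|xy|)/(1-t^2)&\text{otherwise.}\end{cases}$$

The third expression exceeds the first by $(|y|-t|x|)^2/(1-t^2)$, and symmetrically for the second. Hence $w$ is $C^1$. The function $u=(x^2+y^2)/2+w/\varepsilon$ is a quadratic form on each of four double sectors, and the axis of each sector is an eigendirection of its form.

A double sector of half-angle $\beta$, with precisions $a_\parallel$ along its axis and $a_\perp$ across it, has probability at most $\tan\beta\,\sqrt{a_\perp/a_\parallel}$. For the sectors around the coordinate axes,

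$$\tan\beta=t,\qquad a_\parallel=1+\frac1\varepsilon,\qquad a_\perp=1.$$

For those around the diagonals,

$$\tan\beta=\frac{1-t}{1+t},\qquad a_\parallel=1+\frac1{\varepsilon(1+t)},\qquad a_\perp=1+\frac1{\varepsilon(1-t)}=\kappa.$$

All four probabilities are at most $\sqrt\varepsilon$. Let $U$ be the sum of $u$ over $\lfloor n/2\rfloor$ disjoint pairs of coordinates, plus $\theta_n^2/2$ if $n$ is odd. Then (9) gives $S\ge(16\sqrt\varepsilon)^{-\lfloor n/2\rfloor}$.

(c) We use the classical oscillation argument for null Lagrangians (Ball et al., 1981). Let the order be $m\ge3$. Any jet with positive definite Hessian, at any point $\theta_0$, is the jet of some $U\in\mathcal C$: cut off the Taylor terms of degree above two close to $\theta_0$. Write $F(\theta;X)$ for the value of $F$ on the jet of $U$ at $\theta$, with the tensor $X$ added to the top derivative.

Let $e$ be a unit vector, $b\in C_c^\infty$, and $w$ a smooth function of period one. For small $\delta$ the potential $U+\delta^mb(\theta)w(e\cdot\theta/\delta)$ belongs to $\mathcal C$. Applying LI2 and letting $\delta\to0$ gives

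$$\int\!\!\int_0^1\big[F(\theta;b(\theta)w^{(m)}(x)e^{\otimes m})-F(\theta;0)\big]\,dx\,d\theta=0.$$

Let $b$ tend boundedly to the indicator of a ball, and then shrink the ball to $\theta_0$. We obtain

$$\int_0^1F(\theta_0;w^{(m)}(x)e^{\otimes m})\,dx=F(\theta_0;0).$$

Here $w^{(m)}$ is any smooth periodic function of mean zero, so it can approximate any two-valued function of mean zero. As the jet was arbitrary, $F$ is affine along every line of direction $e^{\otimes m}$. A nonnegative affine function on a line is constant, and the tensors $e^{\otimes m}$ span all symmetric tensors. So $F$ does not depend on $\nabla^mU$, and induction completes the proof. $\diamond$

Part (b) shows that, for $n\ge2$, knowing the mode does not remove the difficulty. No centred rule of order one or two has bounded variance over all centred Gaussians.

### 4.2 Optimal variance in high-dimensional problems

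We now turn to posteriors based on $N$ observations. Fix $m\ge3$ and $B\ge2$. Let $\mathcal K$ be the class of smooth potentials $U=NK$ on $\mathbb R^n$ such that, everywhere,

$$\nabla^2K\succeq B^{-1}I,\qquad\|\nabla^jK\|\le B\quad(2\le j\le m+1).$$

Define

$$V_m(n,N)=\inf_h\,\sup_{U\in\mathcal K}A^2,\qquad\Delta=\frac{n^{m-1}}{N^{m-2}}.$$

The infimum is over all local inflations of order $m$, and these may depend on $n$, $N$ and $B$.

**Theorem 3.** *There is a constant $C$, depending only on $m$ and $B$, such that for all $n\ge1$ and $N>0$ with $\Delta\le1/C$,*

$$\Delta/C\le V_m(n,N)\le C\Delta.$$

*For $m=3$ the upper bound is attained by the affine invariant rule (6), with a profile depending only on $n$ and $N$.*

In the proofs $C$ denotes constants depending only on $m$ and $B$, and $\Delta$ is as small as needed. Put

$$\eta=\sqrt{n/N},\qquad\delta=\eta^{m-2},\qquad\text{so that}\quad\Delta=n\delta^2.$$

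The change of variables $\theta=\eta z$ maps local inflations to local inflations and preserves $A^2$. It turns $\mathcal K$ into the class of potentials $U=nu$ with

$$\nabla^2u\succeq B^{-1}I,\qquad\|\nabla^ju\|\le B\eta^{j-2}\quad(2\le j\le m+1). \tag{10}$$

This class grows with $\eta$, so $V_m$ is nonincreasing in $N$. Theorem 3 therefore has the following consequence.

**Corollary 1.** *Along any sequence of pairs $(n,N)$, we have $V_m(n,N)\to0$ if and only if $n=o(N^{(m-2)/(m-1)})$.*

In that range a single posterior draw estimates $c$ with vanishing relative error.

We shall use two standard inequalities for a density $\tilde g$ whose potential has Hessian at least $(n/B)I$ (Bakry et al., 2014):

$$Var_{\tilde g}[W]\le\frac BnE_{\tilde g}|\nabla W|^2,\qquad KL(\gamma\,\|\,\tilde g)\le\frac B{2n}E_\gamma\Big|\nabla\log\frac\gamma{\tilde g}\Big|^2. \tag{11}$$

If $z_0$ is the mode, then $u-u(z_0)$ lies between $|z-z_0|^2/(2B)$ and $B|z-z_0|^2/2$. This gives

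$$Pr_{\tilde g}\{|z-z_0|>r\}\le(2B^2)^{n/2}e^{-nr^2/(4B)}. \tag{12}$$

### 4.3 Construction of optimal inflations

The rules below depend neither on the position $z$ nor on the value $u(z)$. To analyse them we may therefore assume $u(0)=0$ and $\nabla u(0)=0$. Put

$$R=\log(1/\eta),\qquad D=\{|z|\le3B^{3/2}R\},\qquad s_0=(\nabla^2u)^{-1/2}\nabla u.$$

By (10),

$$B^{-3/2}|z|\le|s_0(z)|\le B^{3/2}|z|. \tag{13}$$

A function on a centred ball of radius $CR$ is called $O_k(\alpha)$ if it and its derivatives up to order $k$ have operator norm at most $C\alpha(1+|z|)^C$. Since $\eta R^C\to0$, a quantity that is $O_0(\eta)$ is uniformly small.

The mean of the weights is known exactly, so only their fluctuation has to be controlled.

**Lemma 2.** *Suppose $\int h=1$ and $h/\tilde g=e^{nw}\,\omega\,(1+e)$, where $w\in C^1(D)$, $\nabla w=O_0(\delta)$ and $|e|\le C\Delta$. Suppose that $\omega$ is $C^1$ with values in $[0,1]$, vanishes off $D$, equals one for $|z|\le R/C$, and has $|\nabla\omega|\le C$. Then $A^2\le C\Delta$.*

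Proof - Let $Z=E_{\tilde g}[e^{2nw}1_D]$, and let $\mu$ be the probability measure with density $e^{2nw}1_D\,\tilde g/Z$. On $D$ we have $|w-w(0)|\le1$, so this density is at most $2e^{4n}\tilde g$. By (12),

$$\mu\{|z|>r\}\le e^{-nr^2/(8B)}\quad\text{for }r\ge C.$$

Thus each moment of $|z|$ under $\mu$ is bounded by a constant, and $\mu\{|z|>R/C\}\le\delta^2$.

For $W=e^{nw}\omega$ we get $E_{\tilde g}W^2\ge Z/2$. By (11),

$$Var_{\tilde g}[W]\le\frac{CZ}n\,E_\mu\big[n^2\delta^2(1+|z|)^C+1_{\{|z|>R/C\}}\big]\le C\Delta\,E_{\tilde g}W^2.$$

For small $\Delta$ this implies $Var_{\tilde g}[W]\le C\Delta(E_{\tilde g}W)^2$. Since $E_{\tilde g}[W(1+e)]=1$, we have $E_{\tilde g}W\le2$. Finally,

$$A^2\le2\,Var_{\tilde g}[W]+2E_{\tilde g}(We)^2\le C\Delta.\qquad\diamond$$

Next we need polynomial maps that make a density nearly Gaussian. Maps of this kind, with control of the dimension, are due to Katsevich and Katsevich (2026). We prove the version we need. For a polynomial $P$, let $\|P\|$ be the sum of the operator norms of its symmetric coefficient tensors.

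**Lemma 3.** *To every polynomial $P$ of degree at most $m-1$ one can associate a map*

$$S_P(y)=y+\sum_{k=1}^{m-3}\nabla\Psi_k(y).$$

*Here $\Psi_k$ is a polynomial of degree at most $C$, and is the value at $(P,\dots,P)$ of a $k$-linear map of norm at most $C$. If $\|P\|\le C\eta$, then*

$$\tfrac12|S_P|^2-\tfrac1n\log\det\nabla S_P=\tfrac12|y|^2+P+\mathrm{const}+O_1(\delta). \tag{14}$$

Proof - Put $S_t=y+\sum_kt^k\nabla\Psi_k$ and

$$\Gamma_t=\tfrac12|S_t|^2-\tfrac1n\log\det\nabla S_t-\tfrac12|y|^2-tP.$$

For $1\le k\le m-3$ the coefficient of $t^k$ in $\Gamma_t$ is

$$y\cdot\nabla\Psi_k-\tfrac1n\operatorname{tr}\nabla^2\Psi_k+E_k.$$

Here $E_1=-P$. For $k\ge2$, $E_k$ is a combination with universal coefficients of terms $\nabla\Psi_i\cdot\nabla\Psi_j$ and $\frac1n\operatorname{tr}(\nabla^2\Psi_{i_1}\cdots\nabla^2\Psi_{i_r})$, whose indices are less than $k$ and sum to $k$. Since $|\frac1n\operatorname{tr}X|\le\|X\|$, these operations are bounded independently of $n$.

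The operator $y\cdot\nabla$ multiplies a homogeneous polynomial of degree $d$ by $d$. The operator $\frac1n\operatorname{tr}\nabla^2$ lowers its degree by two, with norm at most $d(d-1)$. Working down from the top degree, we can thus choose $\Psi_k$ as a bounded linear function of $E_k$ so that the coefficient of $t^k$ is constant in $y$.

If $\|P\|\le C\eta$, then $\Psi_k=O_3(\eta^k)$. For $0\le t\le1$ we therefore have $\|\nabla S_t-I\|\le1/2$ and $\partial_t^lS_t=O_2(\eta^l)$. It follows that $\partial_t^{m-2}\Gamma_t=O_1(\eta^{m-2})$. Taylor's formula in $t$ gives (14). $\diamond$

Proof of the upper bound in Theorem 3 - The rule extrapolates from the current point to the mode, builds the map of Lemma 3 there, and evaluates it at the current point.

*Extrapolation.* Let $\mathcal T_z$ be the Taylor polynomial of $u$ at $z$ of degree $m-1$. Differentiation in the base point telescopes:

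$$\partial_z\mathcal T_z(y)[e]=\frac{\nabla^mu(z)[e,y-z,\dots,y-z]}{(m-1)!}.$$

By (10), the coefficients of $\mathcal T_z-\mathcal T_0$ are therefore $O_2(\delta)$ as functions of $z\in D$.

On the ball $|y-z|\le6B^{3/2}R$, which contains $D$, the Hessian of $\mathcal T_z$ lies between $I/(2B)$ and $2BI$. Also $\nabla\mathcal T_z(0)=O_2(\delta)$. So $\mathcal T_z$ has a unique critical point $a(z)$ in this ball, and $a=O_0(\delta)$. Differentiating $\nabla\mathcal T_z(a(z))=0$ twice gives $a=O_2(\delta)$. Consequently

$$D_j(z):=\nabla^j\mathcal T_z(a(z))=\nabla^ju(0)+O_2(\delta),\qquad2\le j\le m-1. \tag{15}$$

*The map.* Define

$$\hat s(z)=S_P\big(D_2^{1/2}(z-a)\big),\qquad P(y)=\sum_{j=3}^{m-1}\frac1{j!}D_j\big[(D_2^{-1/2}y)^{\otimes j}\big], \tag{16}$$

with $a=a(z)$ and $D_j=D_j(z)$. Let $s_*$ be given by the same formula with the fixed parameters $a=0$ and $D_j=\nabla^ju(0)$. For these parameters $\|P\|\le C\eta$. Since $u-\mathcal T_0=O_1(\delta)$, Lemma 3 shows that

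$$\tfrac12|s|^2-\tfrac1n\log\det\nabla s=u+\mathrm{const}+O_1(\delta) \tag{17}$$

holds on $D$ for $s=s_*$. Moreover $\nabla s_*=\nabla^2u(0)^{1/2}+O_1(\eta)$.

Regard (16) as a function of the independent arguments $(z,a,D_2,\dots,D_{m-1})$. In the range considered, its derivatives up to order three are bounded by $C(1+|z|)^C$. This follows from the multilinear bounds of Lemma 3 and from Cauchy's integral formula for $D_2^{\pm1/2}$. Hence $a=O_2(\delta)$ and (15) give $\hat s=s_*+O_2(\delta)$. It follows that $\det\nabla\hat s>0$ on $D$, and that (17) holds for $s=\hat s$.

*Extension to all targets.* The vector $\hat s(z)$ is a function of $(\nabla u(z),\dots,\nabla^{m-1}u(z))$ alone. Let $\mathcal J$ be the closure of the set of these jets, for $z\in D$ and $u$ as above. It is compact. By the implicit function theorem, $\hat s$ is a smooth function of the jet on a neighbourhood of $\mathcal J$. Both $\hat s$ and $s_0$ equal $\nabla^2u(0)^{1/2}z+O_0(\eta)$, so $|\hat s-s_0|\le1/2$ on $\mathcal J$.

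Multiply $\hat s-s_0$ by a smooth cutoff in the jet variables, and add back $s_0$. This gives a smooth function $s$ of the $(m-1)$-jet that equals $\hat s$ near $\mathcal J$ and satisfies $|s-s_0|\le1$ everywhere. For every potential in $\mathcal C$ the resulting map is properly homotopic to $s_0$, and so has degree one. By (4),

$$h=q(s)\det\nabla s,\qquad q(y)\propto e^{-n|y|^2/2}\chi(|y|/R),$$

is a local inflation of order $m$. For $u$ as in (10), relations (13) and (17) show that Lemma 2 applies with $\omega=\chi(|s|/R)$ and $e=0$. Hence $A^2\le C\Delta$.

*The affine invariant rule.* Let $m=3$, so that $\delta=\eta$. Take the profile $f(x)\propto e^{-x}\chi(\sqrt{2x/n}/R)$. As $\chi$ is nonincreasing, $0\le f_j\le f$. We have $\lambda^2=n|s_0|^2$. Put $M=\nabla^2u-\frac12\nabla^3u[v]$, which is positive definite on $D$ with $\|M^{-1}\|\le C$.

The term $j=0$ of (6), divided by $\tilde g$, is $e^{nw}\omega$, with $\omega=\chi(|s_0|/R)$ and

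$$w=u-\tfrac12|s_0|^2+\tfrac1n\log\det M-\tfrac1{2n}\log\det\nabla^2u+\mathrm{const}.$$

The gradient of $u-\frac12|s_0|^2$ is $\frac12\nabla^3u[v,v]$. Together with (10) this gives $\nabla w=O_0(\eta)$.

For the other terms put $X=\frac12M^{-1}\nabla^3u[\zeta]$, where $\zeta\sim N(0,(n\nabla^2u)^{-1})$. Up to sign, $Q_j/Q_0$ is the coefficient of $t^{2j}$ in $E_\zeta\det(I+tX)$. For complex $t$,

$$|\det(I+tX)|\le\exp\big(|t|\,|\operatorname{tr}X|+|t|^2|X|^2/2\big).$$

Since $\|X\|\le C\eta|\zeta|$, the variable $\operatorname{tr}X$ is centred normal with variance at most $C\Delta$, and $|X|^2\le C\Delta|\zeta|^2$. Thus $|E_\zeta\det(I+tX)|\le2$ for $|t|^2\le1/(C\Delta)$. Cauchy's estimates give $|Q_j/Q_0|\le2(C\Delta)^j$. The terms with $j\ge1$ therefore contribute a factor $1+e$ with $|e|\le C\Delta$, and Lemma 2 applies again. $\diamond$

### 4.4 The matching lower bound

The argument resembles the van Trees inequality (Gill and Levit, 1995), but the direction of differentiation varies with the sample point. It exploits the fact that Taylor extrapolation from one draw to another is biased.

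Identify a polynomial $G$ of degree at most $m$ with its list of symmetric coefficient tensors, and let $|G|$ be the Frobenius norm of this list. Let $\gamma$ be the $N(0,I/n)$ density.

**Lemma 4.** *For every $n$ there is a smooth function $\Xi$, supported in $\{|z|\le C\}$, whose Taylor polynomial $\Xi_z$ of degree $m$ at $z$ satisfies*

$$\sup_z|\Xi_z|\le C,\qquad\beta_0:=E[\Xi(Z)-\Xi_Z(Y)]\ge1/C.$$

*Here $Z$ and $Y$ are independent with density $\gamma$.*

Proof - We may change the sign of $\Xi$, so it suffices to bound $|\beta_0|$. Choose $\psi\in C_c^\infty(\mathbb R)$ such that $b=E\psi^{(m)}(X)\ne0$ for $X\sim N(0,1/2)$. For large $n$ take

$$\Xi(z)=n^{-m/2}\psi(r),\qquad r=\sqrt n\,(|z|^2-1)/2.$$

Then $\nabla^j\Xi$ is a combination, with coefficients depending only on $j$, of the symmetrizations of

$$n^{(j-l-m)/2}\,\psi^{(j-l)}(r)\;z^{\otimes(j-2l)}\otimes I^{\otimes l},\qquad0\le2l\le j.$$

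For $j\le m$ these have bounded Frobenius norm, because $|I|=\sqrt n$. Hence $|\Xi_z|\le C$. Their operator norms are $O(n^{-1/2})$, except when $j=m$ and $l=0$. Therefore

$$\Xi_z(y)=\frac{\psi^{(m)}(r)}{m!}\big(z\cdot y-|z|^2\big)^m+O\big(n^{-1/2}(1+|y|)^m\big).$$

As $n\to\infty$, we have $Z\cdot Y\to0$ and $|Z|^2\to1$ in every $L^p$, while $r(Z)$ converges in law to $N(0,1/2)$. So $|\beta_0|\to|b|/m!$.

For each of the finitely many remaining $n$ we only need $\beta_0\ne0$. Note that $\beta_0=E[\Xi(Y)-\Xi_Z(Y)]$, and put $d=Y_1-Z_1$. If $m$ is odd, $\Xi=z_1^{m+1}$ gives $\beta_0=Ed^{m+1}>0$. If $m$ is even, $\Xi=z_1^{m+2}$ gives

$$\beta_0=E\big[(m+2)Z_1d^{m+1}+d^{m+2}\big]=-\tfrac m2\,Ed^{m+2}<0,$$

because $E[Z_1\mid d]=-d/2$. By dominated convergence, $\beta_0$ remains nonzero when $\Xi$ is multiplied by $\chi(|z|/L)$ with $L$ large. $\diamond$

Proof of the lower bound in Theorem 3 - We average over a family of random polynomial targets.

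*The prior.* Let $\nu_0$ be the standard Gaussian density on polynomials of degree at most $m$, for the norm $|\cdot|$. A tensor of fixed order with i.i.d. standard normal entries has operator norm $O(\sqrt n)$ in probability, uniformly in $n$ (Tomioka and Suzuki, 2014). Symmetrization does not increase this norm. So there is $C_1$ such that $\|G\|\le C_1\sqrt n$ with $\nu_0$-probability at least $1/2$. Take the probability density

$$\nu(G)\propto\nu_0(G)\,\chi\big(\|G\|/(C_1\sqrt n)\big)^2.$$

It is Lipschitz and compactly supported. Its derivative in a direction $P$ satisfies, almost everywhere and with $0/0=0$,

$$(\partial_P\nu)^2/\nu\le C\big(\langle G,P\rangle^2+|P|^2\big)\,\nu_0. \tag{18}$$

Put

$$u_G(z)=\tfrac12|z|^2+\sigma\,\chi(\eta|z|)\,G(z),\qquad\sigma=\frac\delta{C_2\sqrt n}.$$

On the support of $\nu$, the $j$-th derivative of the second term has norm at most $C\sigma\sqrt n\,\eta^{j-m}=C\eta^{j-2}/C_2$. We fix $C_2$ so large that $u_G$ satisfies (10). Let $\tilde g_G$ be the normalized density with potential $nu_G$. For a given local inflation of order $m$, write $h_G=h[nu_G]$.

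*The constraint.* Take $\Xi$ from Lemma 4. For small $\eta$ its support lies in $\{|z|<1/\eta\}$. At every point $z$, the functions $u_G+t\sigma\Xi$ and $u_{G+t\Xi_z}$ then have the same $m$-jet. For small $t$, uniformly over the support of $\nu$, the potential $n(u_G+t\sigma\Xi)$ belongs to $\mathcal C$. By LI1 and LI2,

$$\int_{\operatorname{supp}\Xi}\big[h_{G+t\Xi_z}(z)-h_G(z)\big]\,dz=0.$$

Integrate against $\nu$ and, for each $z$, translate $G$ by $t\Xi_z$. Then divide by $t$ and let $t\to0$. The limit is justified because $\nu$ is Lipschitz and $h_G(z)$ is bounded on the compact set involved. We obtain

$$\iint\partial_{\Xi_z}\nu(G)\;h_G(z)\,dz\,dG=0. \tag{19}$$

*The normalized densities violate the constraint.* Integration by parts in $G$ gives

$$\iint\partial_{\Xi_z}\nu(G)\;\tilde g_G(z)\,dz\,dG=n\sigma\int\beta(G)\,\nu(G)\,dG, \tag{20}$$

where

$$\beta(G)=E\big[\Xi(Z)-\chi(\eta|Y|)\,\Xi_Z(Y)\big]$$

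and $Z,Y$ are now independent with density $\tilde g_G$.

On the support of $\nu$ we have $|\nabla u_G(z)-z|\le C\delta(1+|z|)^{m-1}$. By (11), $KL(\gamma\,\|\,\tilde g_G)\le C\Delta$. By Pinsker's inequality the two densities are within $C\sqrt\Delta$ in total variation. The mode of $\tilde g_G$ is within $C\delta$ of the origin, so by (12) each moment of $|Y|$ is bounded under both densities. The integrand of $\beta(G)$ is at most $C(1+|Y|)^m$ in absolute value. The Cauchy–Schwarz and Markov inequalities now give

$$|\beta(G)-\beta_0|\le C\Delta^{1/4}+C\eta\le\beta_0/2.$$

*Conclusion.* Subtract (19) from (20), and apply the Cauchy–Schwarz inequality and (2). This yields

$$\Big(\frac{n\sigma\beta_0}2\Big)^2\le\mathcal I\,\sup_{\mathcal K}A^2,\qquad\mathcal I=\iint\frac{(\partial_{\Xi_z}\nu)^2}\nu\;\tilde g_G(z)\,dz\,dG.$$

For $z$ in the support of $\Xi$, Jensen's inequality gives

$$\tilde g_G(z)\le\gamma(z)\exp\Big(-n\sigma\big\{G(z)-E_\gamma[\chi(\eta|Y|)G(Y)]\big\}\Big).$$

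Under $\nu_0$ the exponent is centred normal with variance at most $Cn^2\sigma^2\le C\Delta$. With (18) and $|\Xi_z|\le C$, this shows that $\mathcal I\le C$. Since $n^2\sigma^2=\Delta/C_2^2$, we conclude that $\sup_{\mathcal K}A^2\ge\Delta/C$. $\diamond$

**Remark 2.** For the targets $u_G$, the $m$-jet at any point with $|z|<1/\eta$ determines $G$, and hence $c$. As in Theorem 2, the information is present in a single draw. The lower bound is the price of exact unbiasedness over the whole class $\mathcal C$.

## 5 Connections with other solutions

**Fitted harmonic means**

For the standard normal with $n=100$, Petris and Tardella (2007) report a best value $A=2.83$ after tuning. For the ellipsoidal estimator of Metodiev et al. (2025), $A^2$ grows like $\sqrt n$ on Gaussians. The rule (6) needs no location or scale, and has $A^2=O(n^2/N)$ on $\mathcal K$ and on all its affine images when $n^2/N$ is small.

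In exchange it needs third derivatives and log-concavity. Our lower bounds concern local inflations with independent draws. They do not cover a function $h$ fitted from a pilot run or at the mode, nor the IDR estimator with $k>0$. We make no claim about running time.

**Higher-order Laplace approximations**

Katsevich and Katsevich (2026) expand $\log c$ at the mode. With derivatives up to order $2L$ they obtain an error of order $n^{L+1}/N^L$, up to logarithms in low dimension, and they show that this remainder is sharp. Their method needs no simulation.

Theorem 3 reaches the same range of dimensions with $L+2$ derivatives at one posterior draw, which is fewer when $L\ge3$. Its error from one draw is the square root of theirs. However, the estimator of $1/c$ has no bias, so the error can be reduced at will by averaging.

**Degree formulas and local rules**

The mechanism of Theorem 1 is classical in geometry. The integrand of (7), multiplied by $g$, can be read as the Gaussian Thom form of Mathai and Quillen (1986) for the section $\nabla U$ and the Hessian metric. The complex phase in our proof is a device from microlocal analysis (Sjöstrand, 1982). Mangoubi and Edelman (2015) used Chern–Gauss–Bonnet weights for a different Monte Carlo problem, sampling on submanifolds.

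The second-order rule in Theorem 2(a) is the density of the minimizer of a randomly tilted potential, as in randomize-then-optimize methods (Bardsley et al., 2014). Parry et al. (2012) studied rules depending on finitely many derivatives of a density in order to avoid its normalizing constant. Local inflations use the same information to recover that constant. Petris and Tardella remarked that $h$ need not be a probability density. Theorem 2(c) shows that a local inflation must use this freedom if it is to be accurate on all Gaussians.
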